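# Optimality Tests Can Be Exponentially Stronger than Lower Bounds in Spatial Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-bound algorithm can discard a box because its lower bound is too high or, as in the interval Newton method, because it contains no Karush–Kuhn–Tucker (KKT) point. We show that, under rectangular branching, the second device can be exponentially stronger than the first. There are sparse box-constrained quadratic programs in $N$ variables that the monotonicity test solves with $O(N)$ nodes, while Reformulation–Linearization or sum-of-squares bounds of degree up to $cN$ need $2^{cN}$ nodes. Unless polynomial-size circuits can factor Blum integers, a separation of $O(N)$ against $2^{N^{1-\delta}}$ holds for every polynomial-time lower bound that is never weakened by fixing variables. We also give quadratically constrained problems whose second moment relaxation is exact once the KKT conditions are added, although without them a constant gap persists up to order $\Omega(N)$.

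**Key words:** Branch-and-bound, Interval Newton method, Monotonicity test, Convex underestimate, Quadratically constrained quadratic program

## 1. Introduction

Most of this paper concerns the simplest nonconvex quadratic program,

$$(\text{BQP})\qquad z^*=\text{Min}\ f(x)\quad\text{subject to}\quad x\in[0,1]^N,$$

where $f$ is a quadratic polynomial. Branch-and-bound has two ways to eliminate a subbox. A lower bound may show that the box contains no good point, or an optimality test may show that it contains no stationary point.

Van Voorhis [23] combined convex underestimates of the Lagrangian with the interval Newton method. His root bounds were almost always worse than those of the Reformulation–Linearization Technique (RLT) [21], yet his trees were of similar size. He attributed this partly to the interval Newton method, which consumed up to 56% of the running time. This raises a basic question. Do optimality tests merely compensate for weak bounds, or can they do something that better bounds cannot?

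The established benefits of such tests are of a different kind. They counter the clustering of boxes near a minimizer [7, 12], they lead to finite branching schemes [22], and they are effective in computation [11, 19]. Adding optimality conditions to the moment relaxations of Lasserre [15] gives finite convergence under suitable assumptions [5, 17]. Work on the size of branch-and-bound trees, such as [2, 6, 9], concerns pruning by relaxations. We know of no earlier result showing that an optimality test saves exponentially many nodes over relaxations of high degree, or over all efficient bounds of a general type.

We prove three separations. The first two concern rectangular branching and use only the monotonicity test, the most elementary first-order test.

1. There are instances of BQP with $O(N)$ nonzero coefficients that this test solves with $O(N)$ nodes. Bounds of degree up to $cN$, which include Lagrangian underestimates, RLT and moment relaxations, need $2^{cN}$ nodes (Theorem 5.1).
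2. Assume that polynomial-size circuits cannot factor Blum integers. Then every polynomial-time bound that is not weakened by fixing variables needs more than $2^{N^{1-\delta}}$ nodes on infinitely many instances that the test solves with $O(N)$ nodes (Theorem 5.2). Nothing else is assumed about how the bound is obtained.
3. For a chain of planar rotations, the moment relaxation of order two is exact when the KKT conditions are included. Without them, a constant gap remains up to order $cN$ (Theorem 6.1).

The small trees are found in polynomial time by one fixed algorithm. The instances are constructed for the purpose, and no claim is made about the random test problems of [23].

Several ingredients are borrowed. Writing a proof into an instance so that only one method can use it is an idea from proof complexity; see Beame, Kautz and Sabharwal [3] and Yolcu and Heule [24]. Kołodziejczyk and Thapen [13] show that dominance arguments are very strong when the prover may supply the improving map. Here the only improving moves are along single coordinates. Simulating circuits by terms of decreasing weight is familiar from the complexity of local search and of KKT points [8, 20]. The unconditional lower bounds use the functional of Grigoriev [10], and Theorem 5.1 also uses an adversary argument in the style of [18].

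Section two defines the bounds and the test. Section three gives the algorithm, and section four constructs the problems that it solves. Section five shows that lower bounds cannot solve them efficiently. Section six treats optimality conditions inside the relaxation, and section seven lists open questions.

## 2. Lower bounds and optimality tests

Every node of a tree is a box $B=[\ell,u]$, and the root is $[0,1]^N$. A *split* divides a box in two along one coordinate, at any point. A *bounding tree with tolerance $\epsilon$* consists of splits, and each leaf carries a lower bound on $f$ of at least $z^*-\epsilon$. Thus the optimal incumbent and the best branching decisions are granted for free. A range reduction justified by a bound counts as a split with one fathomed child.

DEFINITION 2.1. A lower bound $\gamma$ on $B$ has *degree $d$* if $f-\gamma$ agrees on $B\cap\{0,1\}^N$ with a sum of squares of polynomials of degree at most $d$.

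On $\{0,1\}^N$, a nonnegative function of $d$ coordinates is the square of a polynomial of degree at most $d$. Hence RLT with products of $d$ bound factors has degree $d$, even when it is supplemented by all inequalities valid on $B$ that involve at most $d$ original variables. The moment relaxation of order $d$ has degree at most $d+1$.

The underestimates of [23] have degree one. They take the form $\hat L=f-\sum_j p_j(x_j-\ell_j)(u_j-x_j)$, with $p_j\ge0$ and $\hat L$ convex. If $\hat x$ minimizes $\hat L$ on $B$, then $\hat L-\hat L(\hat x)$ is a positive semidefinite form in $x-\hat x$ plus the nonnegative univariate terms $\partial_j\hat L(\hat x)(x_j-\hat x_j)$.

The second class of bounds is defined without any algebraic structure. For a face $\Phi$ of the unit cube, let $f_\Phi$ be the instance of BQP obtained by substituting the values of the variables fixed on $\Phi$. The other variables keep their order.

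DEFINITION 2.2. A *bounding rule* assigns a number $\beta(f,B)\le\min_B f$ to each quadratic $f$ and box $B$. We write $\beta(f)$ when $B$ is the whole cube. The rule is *hereditary* if $\beta(f,B)\le\beta(f_\Phi)$ for every face $\Phi$ of the cube contained in $B$. It is *efficient* if, for rational $f$, the value $\beta(f)$ can be computed to within an additive error of one in polynomial time.

All the bounds just mentioned are hereditary, since their certificates remain valid after substitution.

The *monotonicity test* [12] at index $j$ is the following operation:

- If $\partial_jf>0$ throughout $B$, replace $B$ by $B\cap\{x_j=0\}$.
- If $\partial_jf<0$ throughout $B$, replace $B$ by $B\cap\{x_j=1\}$.

The result may be empty. The test amounts to solving the KKT equations

$$\partial_jf=\mu_j-\mu_j',\qquad \mu_jx_j=0,\qquad \mu_j'(1-x_j)=0,\qquad \mu_j,\mu_j'\ge0$$

one at a time in interval arithmetic, so it deletes no KKT point. A *test tree* consists of splits and monotonicity tests, and each leaf is empty or a single point. The best of these points is a global minimizer. No lower bound is used.

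## 3. A Branch-and-Bound Algorithm

Let $k$ be an absolute constant, to be fixed in section four. To *probe* a set $J$ of at most $k$ variables, cut $B$ into cells at the multiples of $1/64$ in each coordinate of $J$. On each cell, apply the test at the indices in $J$ until nothing changes. The nonempty boxes that remain are the *survivors* of the probe.

PROBING ALGORITHM FOR BQP

*Initialization.* Let $S=\{[0,1]^N\}$.

*Iteration.*

1. Remove a box $B$ from $S$.
2. Repeat the following operations until $B$ is empty or none of them changes it.
   - (a) Apply the test to $B$ at some index.
   - (b) Probe some set $J$. If there is no survivor, set $B\leftarrow\emptyset$. Otherwise, if the first or last layer of cells in some direction $j\in J$ has no survivor, cut that layer off.
3. If $B$ is empty, discard it. If it is a point, record it. Otherwise split it at $x_j=1/2$, where $j$ is the first index with $\ell_j<1/2<u_j$, and add both parts to $S$. If there is no such index, report failure.
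4. If $S$ is empty, return the best recorded point. Otherwise go to 1.

Each change in step 2 is realized by a constant number of splits and tests, because only the discarded part needs to be cut into cells. A run without failure therefore produces a test tree. One execution of step 2 changes each interval at most 65 times. Since there are $O(N^k)$ possible probes, it takes polynomial time. Unsuccessful probes cost time but, as in strong branching, add no nodes.

Call a nonempty box *reduced* if its endpoints are multiples of $1/64$ and step 2 cannot change it. The *value* of a variable in a survivor means its value at the center of the survivor.

LEMMA 3.1. *Let $B$ be reduced, let $|J|\le k$ and let $j\in J$.*

1. *The probe of $J$ has a survivor.*
2. *If $x_j>1/2$ in every survivor, then $\ell_j\ge1/2$. If $x_j=0$ in every survivor, then $u_j\le1/64$.*
3. *If $x_j>0$ in a survivor, then $\partial_jf\le0$ somewhere in that survivor. If $x_j<1$, then $\partial_jf\ge0$ somewhere in it.*

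*Proof.* Since operation (b) does not change $B$, there is a survivor in both the first and the last layer in direction $j$. This gives (1) and (2). If (3) failed, the test at $j$ would change the survivor. □

In the coordinates of $J$, every point of a survivor is within $1/128$ of its center. A variable of value zero vanishes on the whole survivor.

## 4. A family of test problems

### 4.1. Refutations

A *formula* $F$ is a conjunction of $m$ clauses, each with at most four literals, in Boolean variables $a_1,\dots,a_n$. We always include the clauses $a_i\vee\neg a_i$, so $m\ge n$.

An *extended resolution refutation* derives the empty clause from $F$ by two rules. Resolution derives $C'\vee C''$ from $C'\vee y$ and $C''\vee\neg y$. Extension introduces a new variable $y$, together with clauses expressing $y=\lambda\vee\lambda'$ for two existing literals. The *length* of a refutation is its number of clauses.

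We use a normal form. Consider a circuit with inputs $a_i$ in which every gate is the disjunction of two literals of inputs or earlier gates. Inputs and gates are both called *wires*. A *local refutation* is such a circuit together with a list of gates $y_1,y_2,\dots$, called *claims*, with two properties:

- Each statement $y_j=1$ follows logically from at most $\kappa$ clauses of $F$, gate equations and statements $y_i=1$ with $i<j$.
- Some set of at most $\kappa$ clauses, gate equations and statements $y_i=1$ is contradictory.

We also need particular formulas. Marcus, Spielman and Srivastava [16] construct 4-regular graphs $G_0=K_{4,4},G_1,G_2,\dots$, each a 2-lift of its predecessor, whose second largest adjacency eigenvalues are at most $2\sqrt3$. Let $G$ be one of them, with $\nu$ vertices. The spectral bound on edge expansion shows that the edge boundary of a vertex set $U$ satisfies

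$$|\partial U|\ge|U|/4\qquad\text{whenever }|U|\le\nu/2.\tag{1}$$

Fix a vertex $v_0$ and assign a variable $a_e$ to each edge. The *parity formula* (Tseitin formula) of $G$ states, with eight clauses per vertex, that $\sum_{e\ni v}a_e$ is odd for $v=v_0$ and even for all other $v$. It is unsatisfiable because every edge has two ends.

LEMMA 4.1. *The following hold for a suitable absolute constant $\kappa$.*

1. *An extended resolution refutation of length $R$ yields a local refutation with $O(R(n+R))$ gates.*
2. *The parity formula of $G$ has a local refutation with $O(\nu)$ gates, depth $O(\log\nu)$ and bounded fan-out.*

*Proof.* Any Boolean function of a bounded number of wires can be computed by a bounded number of gates.

(1) Make each extension variable a gate, and list all literals in a fixed order. For a clause $C$ of the refutation, let $P_{C,i}$ be the disjunction of those literals of $C$ that are among the first $i$ in the list. Here $P_{C,0}$ is a wire computing the constant zero, and $P_{C,i}$ is either the same wire as $P_{C,i-1}$ or one new gate. Let $P_C$ be the last of these wires.

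We claim each $P_C$ in turn. For a clause of $F$ or an extension clause, this uses boundedly many facts. If $C$ is the resolvent of $C_1\ni y$ and $C_2\ni\neg y$, we first claim, for $i=0,1,\dots$,

$$(P_{C_1,i}\Rightarrow P_{C,i}\vee y)\ \wedge\ (P_{C_2,i}\Rightarrow P_{C,i}\vee\neg y).$$

Each of these follows from its predecessor, if any, and boundedly many gate equations. The last one, together with $P_{C_1}$ and $P_{C_2}$, gives $P_C$. The claim for the empty clause is contradictory.

(2) Proceed from $G$ down to $G_0$. For each edge of $G_{j-1}$, compute the sum modulo two of the wires of its two lifts. For each vertex of each $G_j$, claim that its four edge wires have odd sum exactly when it is the image of $v_0$.

In $G$, each claim follows from eight clauses and boundedly many gate equations. In a smaller graph, it is the sum modulo two of the claims for the two lifts of the vertex. The eight claims for $G_0$ are contradictory. The number of vertices halves at each level, which gives the stated size and depth, and each wire is used boundedly many times. □

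Fix this $\kappa$, and let $k=25\kappa$.

### 4.2. The objective function

Identify the literals $a_i$ and $\neg a_i$ with the affine functions $a_i$ and $1-a_i$. Introduce a variable $t$, a variable $p_C$ for each clause, and a *selector* $s_{C\lambda}$ for each literal $\lambda$ of $C$. All variables range over $[0,1]$. Define

$$\begin{aligned}f_F={}&-4mt+\sum_ia_i+\sum_C\Big(p_C+\sum_\lambda s_{C\lambda}\Big)\\&+16m\sum_C\Big[t(1-p_C)+p_C\Big(1-\sum_\lambda s_{C\lambda}\Big)+8\sum_\lambda s_{C\lambda}(1-\lambda)+8\sum_{\lambda<\lambda'}s_{C\lambda}s_{C\lambda'}\Big].\end{aligned}\tag{2}$$

The last sum is over unordered pairs of literals of $C$. Setting $t=1$ earns a reward, but requires a true literal in every clause.

LEMMA 4.2. *If $F$ is satisfiable, then $\min f_F\le-m$. Otherwise $\min f_F=0$.*

*Proof.* Given a satisfying assignment, set $t=p_C=1$ and select one true literal in each clause. The value is at most $-4m+n+2m\le-m$.

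Now let $F$ be unsatisfiable. Since $f_F$ is multilinear, it suffices to consider vertices of the cube. If $\sigma$ selectors of $C$ equal one, then $p_C(1-\sigma)+4\sigma(\sigma-1)\ge0$, so every bracket is nonnegative. If $t=1$, the bracket of a falsified clause is at least one. Hence $f_F\ge0=f_F(0)$. □

Given a local refutation of $F$, attach to each gate $y=\lambda\vee\lambda'$ three variables $y,h_y,b_y\in[0,1]$, with the affine forms

$$L_y=\lambda+\lambda'-\tfrac12,\qquad L_{h_y}=y-\tfrac9{10},\qquad L_{b_y}=h_y-y+\tfrac1{10}.$$

Call all of these *gate variables*, and let $N_g$ be their number. The purpose of $h_y$ and $b_y$ is to express the statement that $y$ is nearly Boolean as a bound on a single variable.

Give the $a_i$ depth zero, and give a gate variable $g$ depth one more than the largest depth occurring in $L_g$. Let $\Delta$ be the largest total number of occurrences of a variable in the forms. Set

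$$f=f_F-\sum_g w_g\,g\,L_g,\qquad w_g=\frac{(40\Delta)^{-\mathrm{depth}(g)}}{N_g}.\tag{3}$$

The added terms vanish when all gate variables are zero, and their total is at most $1/20$ in absolute value. They barely affect the objective, but they determine the signs of derivatives. On the whole cube,

$$\Big|\frac{\partial_gf}{w_g}+L_g\Big|\le\frac1{40},\qquad|\partial_{a_i}(f-f_F)|\le\frac1{40}.\tag{4}$$

Let $\mathcal F$ consist of all sums of $r\ge1$ copies of a function (3) on disjoint sets of variables. The variables are listed copy by copy, and each copy begins with the variable $p_1$ of its first clause. A member of $\mathcal F$ with $N$ variables has $O(N)$ nonzero coefficients, each of polynomial bit length. By Lemma 4.2,

$$z^*\ge-r/20.\tag{5}$$

PROPOSITION 4.1. *On every member of $\mathcal F$, the probing algorithm produces a test tree with $O(N)$ nodes in polynomial time. The problem has exactly one KKT point, and it is a vertex of the cube.*

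*Proof.* Consider one copy. We first derive four rules. Each holds in any survivor, provided that the probe contains the variables named in the rule and, in (R2) and (R3), the selectors of $C$.

- (R1) If $t>0$, then $p_C>1/2$.
- (R2) If $p_C>0$, then some literal of $C$ has value at least $4/5$.
- (R3) If $t=0$, then $p_C$ and all selectors of $C$ are zero.
- (R4) If $L_g>1/20$, then $g=1$. If $L_g<-1/20$, then $g=0$.

We apply Lemma 3.1(3) to the derivatives

$$\begin{aligned}\partial_tf&=-4m+16m\textstyle\sum_C(1-p_C),\\ \partial_{p_C}f&=1+16m\big(1-t-\textstyle\sum_\lambda s_{C\lambda}\big),\\ \partial_{s_{C\lambda}}f&=1+16m\big(-p_C+8(1-\lambda)+8\textstyle\sum_{\lambda'\ne\lambda}s_{C\lambda'}\big).\end{aligned}$$

If $t>0$, then $p_C\ge3/4$ somewhere in the survivor, which gives (R1). If $p_C>0$, then some selector $s_{C\lambda}$ is positive. Hence $\lambda\ge7/8$ somewhere, which gives (R2).

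For (R3), note that $\sum_\lambda s_{C\lambda}\le1$ throughout the survivor. This is clear if at most one selector is positive. Otherwise each selector is at most $1/8$ somewhere, hence at most $9/64$ everywhere, and there are at most four of them. Consequently $t=0$ gives $\partial_{p_C}f\ge1$, so $p_C=0$. Then $\partial_{s_{C\lambda}}f\ge1$, so the selectors vanish.

Finally, (R4) follows from (4), because $L_g$ stays within $1/64$ of its central value and $1/40+1/64<1/20$.

*No reduced box lies in $\{p_1\ge1/2\}$.* Suppose that $B$ does. Call a variable *established* if its lower bound in $B$ is at least $1/2$. For any clause $C$, probe $t$, $p_1$, $p_C$ and the selectors of the first clause. In every survivor, (R3) gives $t>0$ and (R1) gives $p_C>1/2$. By Lemma 3.1(2), every $p_C$ is established.

Call a wire *clean* in a survivor if its value is within $1/5$ of zero or one. By (R2), an input $a_i$ is clean whenever it is probed together with the three variables belonging to the clause $a_i\vee\neg a_i$.

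A gate $y$ is clean whenever it is probed together with $h_y$ and $b_y$, provided that $b_y$ is established. Indeed, (R4) then gives $h_y\ge y-3/20$. If $y>1/5$, it follows that $h_y>0$, and (R4) gives $y\ge17/20$. We call these extra variables, at most three per wire, the *witnesses* of the wire.

We show by induction along the circuit that every $b_y$ is established. Probe $y,h_y,b_y$, the inputs of $y$, and their witnesses. In every survivor the inputs are clean, so $L_y\ge3/10$ or $L_y\le-1/10$. By (R4), $y$ is exactly the disjunction of its rounded input literals. Applying (R4) twice more gives $h_y=y$ and $b_y=1$, as required.

Next we show by induction that every claim $y_j$ is established. Take the at most $\kappa$ facts that imply it. Probe $y_j$, the wires in these facts, the witnesses of all these wires, and the variables $p_C,s_{C\lambda}$ of the clauses among the facts. This uses at most $4(4\kappa+1)+5\kappa\le k$ variables.

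In every survivor these wires are clean. Their rounded values satisfy the chosen clauses by (R2), the chosen gate equations by (R4), and the chosen earlier claims by induction. Hence $y_j$ rounds to one, and Lemma 3.1(2) establishes it. The same argument applied to the contradictory set of facts gives a probe with no survivor, contrary to Lemma 3.1(1).

*Every reduced box in $\{p_1\le1/2\}$ is a vertex.* On such a box $\partial_tf\ge4m$, so $t$ is fixed at zero. By (R3) and Lemma 3.1(2), every selector is at most $1/64$. The test on the box itself now fixes every $p_C$ at zero, then every selector, and then, by (4), every $a_i$. Each form $L_g$ has absolute value at least $1/10$ at Boolean arguments. Thus (4) fixes the gate variables at Boolean values, in order of depth.

It remains to combine the copies. The test at a variable depends only on its own copy, and the survivors of a probe are products of survivors in the separate copies. In a reduced box, therefore, each copy is either fixed or has $1/2$ in the interior of its interval for $p_1$.

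Step 3 splits $p_1$ in the first unfixed copy. Step 2 then empties one child and fixes that copy in the other child. In doing so it changes no interval of another copy, since those copies are already reduced. The root contributes $O(N)$ nodes, and each of the at most $r$ splits contributes $O(N/r)$. Exactly one point is recorded, and it is the only KKT point. □

## 5. Comparison with lower bounds

### 5.1. Bounds of limited degree

Let $G$ be as in section four, and put $D=\lfloor\nu/40\rfloor$. Let $\psi_v(a)$ be the indicator that the parity condition at $v$ fails. The degree of a function of $a$ is the degree of its multilinear representation. The next lemma is due to Grigoriev [10], and we include its short proof.

LEMMA 5.1. *There is a linear functional $E$ on the functions of $a\in\{0,1\}^{2\nu}$ such that $E(1)=1$, $E(\psi_v)=0$ for all $v$, and $E(q^2)\ge0$ whenever $\deg q\le D$.*

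*Proof.* For a set $T$ of edges, let $\sigma_T=\prod_{e\in T}(-1)^{a_e}$. If $T=\partial U$ with $|U|<\nu/2$, let $E(\sigma_T)$ be $-1$ when $v_0\in U$ and $1$ otherwise. Such a $U$ is unique because $G$ is connected. For all other $T$, let $E(\sigma_T)=0$. The first two assertions follow at once.

Call two sets of at most $D$ edges equivalent if their symmetric difference is a cut. By (1), the smaller side of that cut has at most $\nu/5$ vertices. For equivalent $T,T',T_0$, the smaller side for $(T,T')$ is therefore the symmetric difference of the smaller sides for $(T,T_0)$ and $(T',T_0)$. Hence

$$E(\sigma_T\sigma_{T'})=E(\sigma_T\sigma_{T_0})\,E(\sigma_{T'}\sigma_{T_0}).$$

The matrix $(E(\sigma_T\sigma_{T'}))_{|T|,|T'|\le D}$ is thus block diagonal, with positive semidefinite blocks of rank one. □

If $e$ is a 0–1 valued function of degree at most $D$, then $E(e)=E(e^2)\ge0$. The Cauchy–Schwarz inequality gives

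$$E(e)=0\quad\Longrightarrow\quad E(eq)=0\ \text{ whenever }\deg q\le D.\tag{6}$$

THEOREM 5.1. *There are a constant $c>0$ and instances of BQP with arbitrarily large $N$ that have the following properties.*

1. *There are $O(N)$ nonzero coefficients, each of $O(\log N)$ bits, and there is exactly one KKT point.*
2. *The probing algorithm finds a test tree with $O(N)$ nodes in polynomial time.*
3. *Every bounding tree with tolerance one and bounds of degree at most $cN$ has at least $2^{cN}$ leaves.*

*Proof.* Apply (3) to the parity formula and the refutation of Lemma 4.1(2). Then $N=\Theta(\nu)$, the number $\Delta$ is bounded, and the depth is $O(\log N)$. Together with Proposition 4.1, this proves (1) and (2).

Let $D\ge8$. Suppose that a bounding tree with tolerance one has at most $2^{D/8}$ leaves and bounds of degree $d$, where $1\le d\le D/8$.

Extend an assignment $a$ to a vertex $x(a)$ as follows. Set $t=p_C=1$, select the first true literal of each clause if there is one, and set all other selectors and all gate variables to zero. Each coordinate of $x(a)$ has degree at most four in $a$. If $\phi_C$ indicates that $C$ is false, then

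$$f(x(a))=-2m+\sum_ia_i+(16m-1)\sum_C\phi_C.\tag{7}$$

We descend the tree while maintaining a face $\Phi$ of the cube inside the current box, and a 0–1 valued function $\chi(a)$ with $E(\chi)>0$. We require that

$$E\big(\chi\cdot[x_j(a)\ne b]\big)=0\quad\text{whenever }x_j\text{ is fixed at }b\text{ on }\Phi.\tag{8}$$

Initially $\Phi$ is the cube and $\chi=1$. If the split variable is fixed on $\Phi$, move to a child containing $\Phi$. Otherwise the children contain the two facets of $\Phi$ given by $x_j=0$ and $x_j=1$. Consider the two nonnegative numbers $E(\chi\cdot[x_j(a)=b])$, for $b=0,1$.

- If one of them is zero, move to the other facet and keep $\chi$.
- If both are positive, move to the facet whose child has no more leaves than its sibling, and multiply $\chi$ by the corresponding indicator.

By (6), both moves preserve (8). The second move occurs at most $D/8$ times, so $\deg\chi\le D/2$ throughout.

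At the leaf, some polynomial $H=f-\gamma-\sum_iq_i^2$, with $\deg q_i\le d$, vanishes on the vertices of $\Phi$. Substitute the values fixed on $\Phi$ into $H$ one at a time. Each substitution changes $H$ by $(x_j-b)q$ for a polynomial $q$ whose degree in $a$ is at most $8d\le D$. By (6) and (8), this does not change $E(\chi H)$. After all substitutions, $H(x(a))$ is identically zero. Therefore

$$E(\chi(f-\gamma))=\sum_iE\big((\chi q_i)^2\big)\ge0,$$

because $\deg(\chi q_i)\le D/2+4d\le D$.

On the other hand, each $\phi_C$ is zero or equals $\psi_v\phi_C$ for some $v$, so $E(\chi\phi_C)=0$ by (6). Also $E(\chi a_i)\le E(\chi)$. Thus (7) gives $E(\chi f)\le-mE(\chi)$. It follows from (5) that $\gamma\le-m<z^*-1$, a contradiction. Since $D=\Theta(N)$, this proves (3). □

The same argument limits what optimality tests can achieve.

COROLLARY 5.1. *Add $\Gamma\sum_jx_j(1-x_j)$ to an objective from Theorem 5.1, where $\Gamma>|\partial_jf|$ on the cube for all $j$. The global minimizer is unchanged. Conclusion (3) now holds even if the tree may also delete, at no cost, any points that are not local minimizers of the problem.*

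*Proof.* The added term is nonnegative, vanishes at the vertices, and makes every vertex a strict local minimizer. Hence the free deletions remove no vertex. The preceding proof uses only the vertices in each box and the objective values there. □

### 5.2. Arbitrary efficient bounds

A specialized bound might recognize parity formulas. To cover all efficient hereditary rules, we use a standard hypothesis, namely that extended resolution is not weakly automatizable.

> **(H)** No polynomial-time algorithm, given a formula $F$ and an integer $R$ in unary, accepts whenever $F$ has an extended resolution refutation of length at most $R$ and rejects whenever $F$ is satisfiable.

If (H) fails, then extended resolution has feasible interpolation (see [1]). Krajíček and Pudlák [14] showed that this would break RSA. By the theorem of Bonet, Pitassi and Raz [4], it would also allow Blum integers to be factored by polynomial-size circuits.

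THEOREM 5.2. *Assume (H). Let $\beta$ be an efficient hereditary bounding rule, and let $0<\delta<1$. Then $\mathcal F$ has members with arbitrarily large $N$ for which every cover of $[0,1]^N$ by subboxes satisfying*

$$\beta(f,B)\ge z^*-N^{1-\delta}$$

*contains more than $2^{N^{1-\delta}}$ boxes. The probing algorithm solves these problems with $O(N)$ nodes in polynomial time.*

*Proof.* The last assertion is Proposition 4.1. Suppose that every member of $\mathcal F$ with $N\ge N_0$ has such a cover with at most $2^{N^{1-\delta}}$ boxes. We construct an algorithm that violates (H).

Given $F$ and $R$, let $M$ be the sum of the absolute values of the coefficients of $f_F$. By Lemma 4.1(1), there is a fixed polynomial $P$ in $m$ and $R$ that bounds the number of variables in (3) for any refutation of length at most $R$. Put

$$r=\max\{N_0,(32MP)^{\lceil1/\delta\rceil}\}.$$

Let $f_F^{(j)}$ be the sum of $j$ disjoint copies of $f_F$. For all integers $j\in[r/2,r]$ and $b\in[0,r/4]$, compute $\beta(f_F^{(j)}+b)$ to within one. Accept if some computed value exceeds $-r/6$. This takes polynomial time and requires no knowledge of a refutation.

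If $F$ is satisfiable, Lemma 4.2 shows that each of these problems has minimum at most $-r/4$. Since $r\ge32$, the algorithm rejects.

Suppose that $F$ has a refutation of length at most $R$. Let $f\in\mathcal F$ be the sum of $r$ copies of the corresponding function (3). Then $N_0\le N\le rP$, and so

$$N^{1-\delta}\le Pr^{1-\delta}\le\frac r{32M}.\tag{9}$$

Take a cover as above, with $K\le2^{N^{1-\delta}}$ boxes. Choose a random vertex $\xi$ whose gate variables are zero and whose other variables independently equal one with probability $\rho=1/(8M)$. The function $f_F$ is nonnegative and has no constant term. Hence $f(\xi)$ is nonnegative, with mean at most $r\rho M=r/8$.

By Markov's inequality, $f(\xi)\le r/4$ with probability at least $1/2$. For some box $B$ of the cover, the event that $\xi\in B$ and $f(\xi)\le r/4$ therefore has probability at least $1/(2K)$.

Call a non-gate variable *restricted* if its interval in $B$ is not $[0,1]$. Each restricted variable excludes at least one Boolean value. If there are $h$ of them, then $(1-\rho)^h\ge1/(2K)$, and (9) gives

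$$h\le8M\ln(2K)\le16MN^{1-\delta}\le r/2.$$

Choose an outcome $\xi\in B$ with $f(\xi)\le r/4$. Fix all gate variables at zero, and fix at $\xi$ every copy that contains a restricted variable. This defines a face $\Phi\subseteq B$ with $f_\Phi=f_F^{(j)}+b$, for integers $j\in[r/2,r]$ and $b\in[0,r/4]$. By heredity, (5) and (9),

$$\beta(f_F^{(j)}+b)\ge\beta(f,B)\ge-\frac r{20}-\frac r{32}>-\frac r6+1.$$

The algorithm accepts, which contradicts (H). □

Heredity cannot be dropped, since a rule could run the probing algorithm itself on members of $\mathcal F$. This also explains the separation. A hereditary bound must cope with every face of its box, including the face on which the gate terms vanish. An optimality test can reject a box by pointing to a descent direction that leads out of it.

## 6. Optimality conditions within the relaxation

The problems in $\mathcal F$ carry a refutation in their objective. With quadratic constraints, a separation occurs without any such device.

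Take an Euler tour $e_0,v_1,e_1,\dots,v_{2\nu},e_{2\nu}=e_0$ of $G$ with $v_{2\nu}=v_0$. Each vertex is visited twice. Introduce complex variables $\zeta_v$ and $w_1,\dots,w_{2\nu}$, and put $w_0=1$. Let $\omega_j=\zeta_{v_j}$ if $j$ is the first visit to $v_j$, and $\omega_j=\bar\zeta_{v_j}$ otherwise. Consider

$$\begin{aligned}(\text{ROT})\qquad\text{Min}\ \ &\operatorname{Re}w_{2\nu}-\frac1\nu\sum_v\operatorname{Im}\zeta_v\\ \text{subject to}\ \ &w_j=\omega_jw_{j-1},\quad j=1,\dots,2\nu,\\&|\zeta_v|^2=1,\quad\operatorname{Im}\zeta_v\ge0\quad\text{for all }v.\end{aligned}$$

This is a sparse quadratically constrained program in $N=6\nu$ real variables. Each rotation is applied once and undone once, so $w_{2\nu}=1$ and $z^*=0$. The constraints are triangular in $w$, and the active gradients are linearly independent at every feasible point. Hence the KKT conditions are necessary.

The *moment relaxation of order $d$* [15] minimizes $\Lambda(f)$ over linear functionals $\Lambda$ on polynomials of degree at most $2d$. It requires $\Lambda(1)=1$ and $\Lambda(q^2)\ge0$, as well as $\Lambda(gq^2)\ge0$ for each constraint $g\ge0$ and $\Lambda(hq)=0$ for each constraint $h=0$, whenever the degree permits. Its *KKT version* treats the multipliers as variables and adds the KKT conditions as constraints.

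THEOREM 6.1. *The KKT version of the moment relaxation of order two is exact for ROT. For $1\le d\le\nu/160$, the ordinary relaxation of order $d$ has value at most $z^*-1$, even if the equations $|w_j|^2=1$ are added.*

*Proof.* Write $\zeta_v=\xi_v+i\eta_v$. The Lagrangian is the objective plus

$$\sum_j\operatorname{Re}\big[\alpha_j(\omega_jw_{j-1}-w_j)\big]+\sum_v\big[\theta_v(|\zeta_v|^2-1)-\mu_v\eta_v\big],\qquad\mu_v\ge0.$$

For $j<2\nu$, stationarity in $w_j$ reads $\alpha_j=\alpha_{j+1}\omega_{j+1}$. Write $\equiv$ for equality modulo sums of constraint and stationarity equations multiplied by linear polynomials. With $\tau_j=\alpha_j\omega_jw_{j-1}$, we obtain the conservation law

$$\tau_j\equiv\alpha_jw_j\equiv\tau_{j+1}.$$

Let $j<j'$ be the visits to $v$. Differentiating the Lagrangian with respect to $\zeta_v$ in the direction $i\zeta_v$ gives

$$\operatorname{Im}\tau_{j'}-\operatorname{Im}\tau_j-(1/\nu+\mu_v)\xi_v\equiv0.$$

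Hence $(1/\nu+\mu_v)\xi_v\equiv0$, by an identity of degree three. Multiply this identity by $\xi_v$ and apply a feasible $\Lambda$ of order two. Since $\Lambda(\mu_v\xi_v^2)\ge0$, we get $\Lambda(\xi_v^2)=0$. By Cauchy–Schwarz, $\Lambda(\xi_vq)=0$ for all $q$ of degree at most two. Using $\xi_v^2+\eta_v^2=1$, we find

$$\Lambda\big((1-\eta_v)^2\big)+\Lambda\big(\eta_v(1-\eta_v)^2\big)=\Lambda\big((1-\eta_v)\xi_v^2\big)=0.$$

Both terms on the left are nonnegative, so the first vanishes. Thus $\Lambda((\zeta_v-i)q)=0$ for all $q$ of degree at most two. It follows that $\Lambda(\eta_v)=1$ and that $\Lambda(w_j)=\pm i\,\Lambda(w_{j-1})$, with each sign occurring $\nu$ times. Hence $\Lambda(w_{2\nu})=1$, and the value of the relaxation is zero.

For the second assertion, put $\sigma_e=(-1)^{a_e}$ and define a real point $x(a)$ by

$$w_j=\sigma_{e_0}\sigma_{e_j}\ \ (j<2\nu),\qquad w_{2\nu}=-1,\qquad\zeta_{v_j}=\sigma_{e_{j-1}}\sigma_{e_j}\ \text{ at first visits }j.$$

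Each coordinate has degree at most two in $a$, and the objective is identically $-1$. The equations for the moduli and for first visits hold identically, and $\eta_v=0$. The equation $h=0$ for the second visit to $v$ holds exactly when the parity condition at $v$ holds, so $h=\psi_vh$.

Let $\Lambda(q)=E(q(x(a)))$, with $E$ from Lemma 5.1. Since $4d\le D$, this functional is nonnegative on squares, and (6) gives $\Lambda(hq)=E(\psi_vhq)=0$. It is therefore feasible, with value $-1$. □

## 7. Conclusions and future work

Optimality tests do more than finish the search near a minimizer. Even the most elementary one can replace an exponential rectangular tree by a linear one. This holds unconditionally against bounds of linear degree, and under (H) against every efficient hereditary bound. Hybrid designs such as that of [23] therefore have a worst-case advantage that stronger bounds of these kinds cannot remove. By Corollary 5.1, the advantage depends on the formulation.

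The constants in the probing algorithm are very large, and we do not propose it for computation. Three questions remain open.

1. Does Theorem 5.2 extend to branching on arbitrary hyperplanes?
2. Can ROT be solved with a polynomial number of boxes by interval methods alone?
3. Is there a natural random family on which optimality tests reduce the tree from exponential to polynomial size?
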